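# How Many Clusters Does It Take to Learn a Spillover Effect under Noncompliance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When take-up is voluntary, an investigator controls who is offered a treatment but not how many members of a cluster receive it. We ask whether any experiment can still measure the effect of having $k_1$ rather than $k_0$ treated peers, among the never-takers or compliers for whom both exposures are possible. For large clusters, we find the asymptotic minimax risk over all estimators and all designs, including sequential ones. The required number of clusters has a sharp threshold with an explicit exponent. To first order in the exponent, comparing $k$ treated peers with none in clusters of size $n$ takes $e^{2\pi k}$ clusters when $\log n\ll k\ll n$, and $9^n$ clusters when $k=2n/3$. We also obtain the exact risk below the threshold, and show that one non-sequential design is asymptotically minimax for all these contrasts. The proofs rest on a uniform asymptotic formula for the spectrum of the matrix of hypergeometric probabilities.

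## 1. Introduction

Vaccination and deworming programs are often justified by the protection they give to people who decline them. A planner therefore wants to know what such a person gains when a given number of peers are treated. Hudgens and Halloran (2008) showed how to estimate effects of this kind when treatment receipt can be randomized. Kang and Keele (2018) defined their counterparts for compliers, always-takers and never-takers. They proved that a cluster randomized trial (CRT) admits no unbiased estimator of these effects, even at the exposures the trial itself produces. They concluded that progress requires another design or stronger assumptions, and left open how much design alone can achieve.

Later work has mostly bounded the effects, added assumptions, or changed the target. Park and Kang (2023) derived covariate-assisted bounds. DiTraglia et al. (2023) identified a random coefficients model from randomized saturations. Bhandari, Li and Daniels (2026) used homogeneity and cross-world independence. Vazquez-Bare (2023) identified local effects in pairs, and in larger groups when mean outcomes do not depend on peers' compliance types. Kang and Imbens (2016) and Imai, Jiang and Malani (2021) indexed effects by the assignment mechanism instead of the number treated. Minimax theories that optimize over both design and estimator now exist for network experiments (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026), but there the investigator assigns the exposures.

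This paper determines what design can achieve for a fixed pair of exposures. First, we find the threshold number of clusters above which the local effects can be estimated and below which every experiment fails, together with the limiting minimax risk on both sides. Second, when compliance rates are dispersed across clusters, we obtain the minimax risk with an explicit constant. Third, we exhibit a single design that attains these risks, and we extend the threshold to populations with always-takers.

Several ingredients have precedents. The duality between approximation and two-prior lower bounds is standard (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). For $k_0=0$ our approximation problem is a relative of approximate inclusion–exclusion (Linial and Nisan, 1990), and Huang and Viola (2022) bound related coefficient norms without determining the constant in the exponent. Studying a matrix through a commuting tridiagonal one is the method of Slepian (1978), which Casper and Zurrián (2024) applied to the Pascal matrix. To our knowledge, the eigenvalue formula in Theorem 4 and the statistical results are new.

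## 2. Preliminaries: Notation and Assumptions

A useful example is the Kenyan deworming study of Miguel and Kremer (2004), which Kang and Keele reanalyzed. Clusters are schools, some pupils do not take the drug when it is offered, and a treated pupil lowers the infection risk of schoolmates.

### 2.1. Notation

There are $J$ clusters of $n$ individuals each, and $N=nJ$. The peers of individual $i$ in cluster $j$ are the other $n-1$ members. The variables $Z_{ji}$ and $D_{ji}$ indicate whether she is offered the treatment and whether she receives it, and $Y_{ji}$ is her outcome. We write $I(\cdot)$ for an indicator. A sequence is *negligible* if it is $O(n^{-K})$ for every $K$.

### 2.2. Assumptions

- **(A1)** *Exclusion and stratified interference.* The outcome of $ji$ is $Y_{ji}(d,k)\in[0,1]$ when her own receipt is $d$ and exactly $k$ of her peers are treated.
- **(A2)** *Personalized take-up.* An individual's receipt depends only on her own offer.
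- **(A3)** *One-sided noncompliance.* Everyone is a complier (CO), with $D_{ji}=Z_{ji}$, or a never-taker (NT), with $D_{ji}=0$.

Assumptions (A1) and (A3) give the one-sided model of Kang and Keele with bounded outcomes. Assumption (A2), due to Kang and Imbens (2016), says how people respond when only part of a cluster receives offers. The collection $\mathcal F$ of types and potential outcomes is fixed and unknown. Outcomes may be related in any way to the types of a person and her peers.

### 2.3. Experiments

An *experiment* proceeds in steps. At each step the investigator picks an open cluster and does one of two things:

- she offers treatment to one member and sees whether it is taken; or
- she closes the cluster permanently and observes all of its outcomes.

Each choice may be randomized and may depend on everything seen so far in all clusters. This class includes CRTs, two-stage and randomized saturation designs, randomized waiting lists, and trials run in adaptive waves.

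## 3. The Limits of Experimentation

### 3.1. Target Causal Estimands

Fix integers $0\le k_0<k_1<n$, and let $X_{ji}$ be the number of compliers among the peers of $ji$. If $X_{ji}<k_1$, no pattern of offers gives her $k_1$ treated peers. We therefore consider the spillover effect among never-takers and the total effect among compliers over those who can experience both exposures:

$$
\theta^{\rm NT}=\frac1N\sum_{j,i}\{Y_{ji}(0,k_1)-Y_{ji}(0,k_0)\}\,I(ji\text{ is NT},\ X_{ji}\ge k_1),
$$

$$
\theta^{\rm CO}=\frac1N\sum_{j,i}\{Y_{ji}(1,k_1)-Y_{ji}(0,k_0)\}\,I(ji\text{ is CO},\ X_{ji}\ge k_1).
$$

These are the numerators of Kang and Keele's local effects, with exposures held fixed across clusters as in Hudgens and Halloran. The denominators can be estimated from clusters where everyone receives an offer.

For $G\in\{\mathrm{NT},\mathrm{CO}\}$, the minimax risk is

$$
R^G=\inf_{\text{experiment},\ \hat\theta}\ \sup_{\mathcal F}\ \{\mathbb E(\hat\theta-\theta^G)^2\}^{1/2}.
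$$

Its natural scale is the share of stratum $G$ in a cluster with $k_1$ compliers, namely $\kappa^{\rm NT}=1-k_1/n$ or $\kappa^{\rm CO}=k_1/n$.

The difficulty is that learning whether $X_{ji}\ge k_1$ means continuing to make offers. Each further acceptance removes the chance to observe the outcome at $k_0$.

### 3.2. The Required Number of Clusters Has a Sharp Threshold

Put $m=k_1-k_0$ and $y=k_1m(n-k_1)$. For $h\ge0$, let $t(h)\ge0$ solve $t(t+k_0)(t+n)=h$, and define

$$
\Phi(h)=4\int_0^\infty t(h\operatorname{sech}^2u)\,du,\qquad \Phi^*=\Phi^*(n,k_0,k_1)=\Phi(y).\tag{1}
$$

The function $\Phi$ increases from $0$ to $\infty$. Define the *resolution* $\nu_J>0$ by

$$
\Phi(y\nu_J^2/4)=\log J,\tag{2}
$$

so that $\nu_J=2$ exactly when $J=e^{\Phi^*}$. For $\omega\in(0,\pi]$, set

$$
\mathcal E(\omega)=\sup\Big\{\sum_{z\ge0}\gamma(z):\ \gamma:\mathbb Z\to\mathbb R,\ \|\gamma\|_1\le1,\ \hat\gamma=0\text{ on }[-\omega,\omega]\Big\},\tag{3}
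$$

where $\hat\gamma(\alpha)=\sum_z\gamma(z)e^{-i\alpha z}$. Lemma 5 shows that $\mathcal E$ is continuous and vanishes only at $\pi$.

We consider sequences of problems such that, for some fixed $\eta>0$,

$$
n\to\infty,\qquad k_1\le(1-\eta)n,\qquad \frac m{\log n}\to\infty,\qquad\frac{\log J}{\log n}\to\infty.\tag{4}
$$

**Theorem 1.** *Suppose (A1)–(A3) and (4) hold, and let $G\in\{\mathrm{NT},\mathrm{CO}\}$.*

*(a) If $\liminf(\log J)/\Phi^*>1$, then $R^G$ is negligible.*

*(b) If $\limsup(\log J)/\Phi^*<1$, then $\liminf R^G/\kappa^G>0$.*

*(c) If $\nu_J\to2\sin(\omega/2)$ for some $\omega\in(0,\pi]$, then $R^G/\kappa^G\to\mathcal E(\omega)/2$.*

*In (b), the last condition in (4) can be weakened to $\kappa^G\sqrt J\to\infty$.*

The lower bounds use only binary outcomes that satisfy Kang and Keele's assumption of non-negative treatment effects. Imposing that assumption therefore changes none of the conclusions. The next result gives the size of the threshold.

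**Proposition 1.** *We always have $4m(n-k_1)/(n+m)\le\Phi^*\le2\pi m$. Moreover:*

*(i) if $k_0=o(m)$ and $m=o(n)$, then $\Phi^*\sim2\pi m$;*

*(ii) if $m=o(k_0)$, then $\Phi^*\sim4m(1-k_1/n)$;*

*(iii) if $k_0=0$ and $k_1=2n/3$, then $\Phi^*=n\log9$.*

At low coverage, each additional treated peer in the contrast thus multiplies the required number of clusters by about $e^{2\pi}\approx535$.

### 3.3. Exact Risk When Compliance Rates Are Dispersed

The hardest populations in Theorem 1 have most complier counts close to $k_1$. To see what remains without this concentration, fix $\Gamma>1$. Let $R^G_\Gamma$ be the minimax risk over populations in which no complier count is shared by more than a fraction $\Gamma/n$ of the clusters. Informally, the cluster compliance rate has density at most $\Gamma$.

**Theorem 2.** *Suppose (A1)–(A3) and (4) hold and $\log J=o(m)$. Then*

$$
R^G_\Gamma\sim\frac{\pi\,\Gamma\kappa^G}{4\,n\,\nu_J}.
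$$

*In particular, with $r_0=k_0/n$ and $r_1=k_1/n$,*

$$
\frac{R^G_\Gamma}{\Gamma\kappa^G}\sim
\begin{cases}
\dfrac{\pi^2r_1\sqrt{1-r_1}}{4\log J}&\text{if }k_0=0,\\[3mm]
\dfrac\pi4\sqrt{\dfrac{r_1(r_1-r_0)(1-r_1)}{r_0\,n\log J}}&\text{if }\log J=o(k_0).
\end{cases}
$$

The two cases have different lessons. A comparison with no coverage has error of order $1/\log J$ however large the clusters are. A comparison of two positive coverage levels does improve with cluster size, because the first $k_0$ acceptances already carry information about the compliance rate.

### 3.4. The Threshold with Always-Takers

Now replace (A3) by the assumption that everyone is a complier, a never-taker or an always-taker (AT). We suppose that always-takers are treated from the outset and are seen to be treated before any offer is made.

Let $A_{ji}$ count the always-takers among the peers of $ji$. In the estimands, replace $X_{ji}\ge k_1$ by the conditions $A_{ji}\le k_0$ and $A_{ji}+X_{ji}\ge k_1$. Define $\theta^{\rm AT}$ in the same way from the contrast $Y_{ji}(1,k_1)-Y_{ji}(1,k_0)$.

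**Theorem 3.** *In this model, under (4), parts (a) and (b) of Theorem 1 hold for all three effects. The exponent is $\Phi^*(n-k_0,0,m)$, and the scales are $\kappa^{\rm NT}=1-k_1/n$, $\kappa^{\rm CO}=m/n$ and $\kappa^{\rm AT}=(k_0+1)/n$.*

When $m=o(n)$, the exponent is therefore asymptotic to $2\pi m$ at every baseline $k_0$.

## 4. Optimal Design and Estimation

### 4.1. The Design and the Estimator

Independently in each cluster $j$:

1. Choose a focal member uniformly at random and offer her treatment with probability $1/2$.
2. Draw $S_j$ uniformly from $\{0,\dots,n-1\}$ and offer treatment to $S_j$ randomly chosen peers of hers.

Let $K_j$ be the number of these peers who accept. Let $Z_j,D_j,Y_j$ be the focal member's offer, receipt and outcome. Her compliance type is handled by the weights

$$
U_{1j}^{\rm NT}=U_{0j}^{\rm NT}=2Z_j(1-D_j),\qquad U_{1j}^{\rm CO}=2Z_jD_j,\qquad U_{0j}^{\rm CO}=2(1-Z_j)-2Z_j(1-D_j).
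$$

This is the usual instrumental variable subtraction, which Vazquez-Bare (2023) used for pairs.

The types of her peers are the harder part. For an urn of size $M$, define the hypergeometric matrix

$$
H(x,s)=\binom{x}{k_0}\binom{M-x}{s-k_0}\Big/\binom Ms,\qquad x,s\in\mathcal I=\{k_0,\dots,M\}.
$$

Given coefficients $a\in\mathbb R^{\mathcal I}$ with $M=n-1$, the estimator is

$$
\hat\theta^G=\frac nJ\sum_{j=1}^J\Big(Y_j-\frac12\Big)\Big\{U^G_{1j}\frac{k_1}{S_j}I(K_j=k_1)-U^G_{0j}\,a_{S_j}I(K_j=k_0)\Big\}.
$$

A term is zero when its indicator is zero. Let $w(x)=I(x\ge k_1)$, and put $(Ha)(x)=0$ for $x<k_0$.

**Proposition 2.** *Under (A1)–(A3),*

$$
\{\mathbb E(\hat\theta^G-\theta^G)^2\}^{1/2}\le\frac1{2N}\sum_{j,i}I(ji\text{ is }G)\,|(Ha-w)(X_{ji})|+\frac{n\max(1,\|a\|_\infty)}{\sqrt J}.\tag{5}
$$

All upper bounds in Theorems 1 and 2 come from (5). The design does not depend on $k_0$, $k_1$, $G$ or $\Gamma$, so it is asymptotically minimax for all of these problems at once.

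### 4.2. The Spectrum of the Hypergeometric Matrix

The matrix $H$ is anti-triangular and invertible, so $a=H^{-1}w$ gives an exactly unbiased estimator. The obstacle is its variance, which depends on the small eigenvalues of $H$.

Let $b(x)=x(x-k_0)(M+1-x)$, and define

$$
(Tf)(x)=b(x)\{f(x)-f(x-1)\}+b(x+1)\{f(x)-f(x+1)\}+xf(x).\tag{6}
$$

Since $b(k_0)=b(M+1)=0$, this is a symmetric tridiagonal matrix on $\mathcal I$.

**Theorem 4.** *Let $n\ge3$, $M\in\{n-1,n\}$ and $0\le k_0<M$. The matrix $H$ is symmetric and commutes with $T$. If $Tv=Ev$ and $v\ne0$, then $E\ge M/4$ and $Hv=\lambda v$, where*

$$
\big|\log\lambda^2+\Phi(E/4)\big|\le C\log n
$$

*for an absolute constant $C$.*

Theorem 4 explains (2). Near $x=k_1$, the matrix $T$ acts like $y$ times the negative second difference. An oscillation of frequency $\alpha$ in the complier count thus corresponds to $E\approx4y\sin^2(\alpha/2)$. It survives sampling noise when $J\lambda^2\gg1$, that is, when $2\sin(\alpha/2)<\nu_J$. Separating $k_1$ from $k_1-1$ requires every frequency up to $\pi$.

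## 5. Illustration: Planning a Deworming Trial

The theory is asymptotic, so the following numbers indicate scale only. With 48 pupils per school, a comparison of two-thirds coverage with none has $e^{\Phi^*}=9^{48}$, which exceeds $10^{45}$ schools.

If compliance rates are dispersed, Theorem 2 gives a risk of about $0.94\,\Gamma\kappa^G/\log J$ for comparing 60% coverage with none. For comparing 60% with 20% coverage, it gives about $0.54\,\Gamma\kappa^G/\sqrt{n\log J}$. An investigator unwilling to model outcomes should therefore prefer a positive baseline and large schools.

## 6. Conclusion

A suitable design makes local effects of a fixed number of treated peers unbiasedly estimable. Uniformly accurate estimation, however, requires $e^{(1+o(1))\Phi^*}$ clusters under the best possible experiment.

These results concern large clusters of equal size, and the matching upper bounds require $J$ to exceed every power of $n$. The worst case allows outcomes to change abruptly with one more treated peer, so smoothness assumptions could lower the cost. So could measuring compliance without delivering treatment, for instance with a credible placebo, which lies outside the experiments of Section 2.3.

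## Appendix A: Proofs of Key Theorems

The constant $C$ may change from line to line.

### A.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\beta(t)=t(t+k_0)(t+n)$. For $c\ge1$ we have $c\beta(t)\le\beta(ct)\le c^3\beta(t)$. Hence $c^{1/3}t(h)\le t(ch)\le c\,t(h)$. Using also $\int_0^\infty\operatorname{sech}^2u\,du=1$, we get

$$
c^{1/3}\Phi(h)\le\Phi(ch)\le c\,\Phi(h)\quad(c\ge1),\qquad\Phi(h)\ge4t(h).\tag{7}
$$

For $0\le c\le1$ we have $\beta(mc)\ge yc^2$. Since $\int_0^\infty\operatorname{sech}u\,du=\pi/2$,

$$
t(yc^2)\le mc,\qquad\Phi(yc^2)\le2\pi mc.\tag{8}
$$

Also $\beta\{m(n-k_1)/(n+m)\}\le y$. Together these give the two bounds on $\Phi^*$.

In case (i), $t(yc^2)\sim mc$. In case (ii), $t(yc^2)\sim mc^2(1-k_1/n)$, uniformly for $0<c\le1$. Both limits follow by integration, using (8) for domination in (i). In case (iii), Fubini's theorem and integration by parts give

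$$
\Phi^*=4n\int_0^{1/3}\operatorname{arccosh}\sqrt{\frac{4}{27t^2(1+t)}}\,dt=4n\int_0^{1/3}\frac{dt}{(1+t)\sqrt{1-3t}}=n\log9.\qquad\square
$$

*Proof of Proposition 2.* Condition on the focal member and on the offers to her peers, and average over $Z_j$. Then $U^G_{0j}(Y_j-\frac12)$ has mean $I(\text{focal is }G)\{Y(0,K_j)-\frac12\}$. The same holds for $U^G_{1j}$, with $Y(1,K_j)$ in place of $Y(0,K_j)$ when $G=\mathrm{CO}$.

Suppose the focal member has $x$ complier peers. Then $n\,a_{S_j}I(K_j=k_0)$ has mean $(Ha)(x)$. Next, $(k_1/s)\,P(K_j=k_1\mid S_j=s)$ is the probability that the $k_1$th complier occupies position $s$ in a random ordering of her peers. These probabilities sum over $s$ to $w(x)$.

As $|Y-\frac12|\le\frac12$, the first term in (5) bounds the bias. The estimator is an average of $J$ independent terms bounded by $n\max(1,\|a\|_\infty)$, which gives the second term. $\square$

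### A.2. Proof of Theorem 4

Write $k=k_0$.

**Step 1: commutation.** Let $u=M+k-x-s$. Then $H(x,s)=0$ if $u<0$, and otherwise

$$
H(x,s)=\frac{x!\,s!\,(M-x)!\,(M-s)!}{k!\,M!\,(x-k)!\,(s-k)!\,u!}.
$$

So $H$ is symmetric. For $u\ge0$,

$$
b(x+1)H(x+1,s)=(x+1)^2u\,H(x,s),\qquad b(x)H(x-1,s)=\frac{(x-k)^2(M+1-x)^2}{u+1}H(x,s).
$$

Put $Q=xs-k(M+1)$. Then $(x-k)(M+1-x)=x(u+1)+Q$ and $b(x+1)-(x+1)^2u=(x+1)(Q+s)$. Substituting,

$$
(TH)(x,s)=H(x,s)\{x+s+xs+Q-Q^2/(u+1)\}.
$$

For $u=-1$ the entry is $-(x-k)(s-k)\,x!\,s!/(k!\,M!)$, and for $u<-1$ it is zero. Thus $TH$ is symmetric, which means $TH=HT$.

An irreducible symmetric tridiagonal matrix has simple spectrum, and its eigenvectors have nonzero end coordinates. Hence $Hv=\lambda v$. Since $H(M,s)=I(s=k)$,

$$
\lambda=v_k/v_M.\tag{9}
$$

**Step 2: preliminary bounds.** Let $b$ attain its maximum $b^*$ on $[k,M+1]$ at $x^*$. At integers $k<x\le M$ we have $M\le b(x)\le M^3$. The identity

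$$
\langle f,Tf\rangle=\sum b(x)(f_x-f_{x-1})^2+\sum xf_x^2
$$

gives $E\le4b^*+M$.

For the lower bound, put $g_x=(x-k)(M+1-x)/2$. Then $g_{x+1}-g_x=(M+k)/2-x$ and $g_x^2/\{4b(x)\}\le M/16$. Summation by parts and the arithmetic–geometric mean inequality give

$$
\sum\Big(\frac{M+k}2-x\Big)f_x^2=-\sum g_x(f_x^2-f_{x-1}^2)\le\sum b(x)(f_x-f_{x-1})^2+\frac M4\sum f_x^2 .
$$

Hence $E\ge M/4$.

The quadratic $b'$ has leading coefficient $-3$. Its roots are $x^*$ and a point of $[0,k]$, at distance $d\ge(M+1)/\sqrt3$. Therefore, across any unit interval inside $[k,x^*]$ or $[x^*,M+1]$,

$$
b\text{ changes by at least }3d/2-1\ge M/4.\tag{10}
$$

Let $x_-<x_+$ solve $4b(x)=E$ in $(k,M+1)$ if $E<4b^*$. Otherwise put $x_-=x_+=x^*$. On $(k,x_-]\cup[x_+,M+1)$, define $\rho_x\ge1$ by

$$
b(x)(\rho_x+2+1/\rho_x)=E,\qquad\text{that is,}\qquad\log\rho_x=2\operatorname{arccosh}\sqrt{E/\{4b(x)\}}.
$$

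Let $\mathcal N_x=|v_{x-1}|+|v_x|$, with $v_{k-1}=v_{M+1}=0$. The eigenvalue equation shows that $|\log(\mathcal N_{x+1}/\mathcal N_x)|\le C\log M$. We may therefore skip a bounded number of steps when following $\mathcal N_x$ from $k$ to $M+1$.

**Step 3: the outer zones.** Let $l=\max(k,\lfloor x_-\rfloor-1)$ and $u_x=(-1)^{x-k}v_x/v_k$. The eigenvalue equation becomes

$$
b(x+1)(u_{x+1}+u_x)+b(x)(u_x+u_{x-1})=(E-x)u_x.\tag{11}
$$

We claim that $u_x\ge\rho_{x+1}u_{x-1}>0$ for $k<x\le l$. On this zone $b$ increases and $\rho$ decreases. Apply (11) at $x-1$, using the induction hypothesis, or $b(k)=0$ when $x=k+1$. This gives

$$
b(x)(1+u_x/u_{x-1})\ge E-M-b(x)(1+1/\rho_{x+1}).
$$

By (10), $E-M\ge b(x)(\rho_{x+1}+2+1/\rho_{x+1})$, and the claim follows.

For an upper bound, let $\zeta_x=b(x)(u_x-u_{x-1}/\rho_x)$. Then $\zeta_{k+1}\le E$. Since $b(x)(1+1/\rho_x)$ increases, (11) gives $\zeta_{x+1}\le\rho_x\zeta_x$ for $k<x<l$. Also $u_x\le u_{x-1}+\zeta_x/M$. Thus

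$$
\prod_{k<x\le l}\rho_{x+1}\le u_l\le(1+E)\prod_{k<x\le l}\rho_x.
$$

The function $\log\rho_x$ is monotone here, and $1\le\rho_x\le E/\min(1,x-k)^2$. Comparing sums with integrals,

$$
\log\frac{\mathcal N_l}{\mathcal N_k}=\int_k^{x_-}\log\rho_x\,dx+O(\log M).
$$

The argument used the diagonal term $x$ only through $0\le x\le M$, so it also applies from the right end. With $l'=\min(M+1,\lceil x_+\rceil+1)$,

$$
\log\frac{\mathcal N_{l'}}{\mathcal N_{M+1}}=\int_{x_+}^{M+1}\log\rho_x\,dx+O(\log M).
$$

**Step 4: the middle zone.** For integers $x\in[x_-+1,x_+-1]$, put

$$
F_x=b(x)(v_x-v_{x-1}),\qquad\sigma_x^2=E\{b(x)-E/4\},\qquad\mathcal Q_x=F_x^2+Eb(x)v_xv_{x-1}.
$$

The third root of the cubic $b-E/4$ is negative, so $\sigma_x^2\ge Ex(x-x_-)(x_+-x)\ge1/2$. Completing the square in two ways,

$$
\mathcal Q_x=(F_x-Ev_x/2)^2+\sigma_x^2v_x^2=(F_x+Ev_{x-1}/2)^2+\sigma_x^2v_{x-1}^2 .
$$

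Hence $\log\mathcal Q_x=2\log\mathcal N_x+O(\log M)$.

The eigenvalue equation says that $F_{x+1}+Ev_x/2=F_x-Ev_x/2+xv_x$. Compare the first expression for $\mathcal Q_x$ with the second for $\mathcal Q_{x+1}$. They are the squared lengths of two plane vectors related by a shear of size $x/\sigma_x$ and a rescaling of one coordinate. Thus

$$
\tfrac12|\log(\mathcal Q_{x+1}/\mathcal Q_x)|\le|\log(\sigma_{x+1}/\sigma_x)|+x/\sigma_x .
$$

The first terms sum to $O(\log M)$ because $\sigma_x$ is unimodal. By $E\ge M/4$ and convexity, the second terms sum to at most

$$
2\int_{x_-}^{x_+}\{(x-x_-)(x_+-x)\}^{-1/2}dx=2\pi.
$$

Only a bounded number of steps between $l$ and $l'$ lie outside this zone. So $\log(\mathcal N_{l'}/\mathcal N_l)=O(\log M)$, and (9) gives

$$
-\log|\lambda|=\int_k^{x_-}\log\rho_x\,dx-\int_{x_+}^{M+1}\log\rho_x\,dx+O(\log M).\tag{12}
$$

**Step 5: evaluating the integrals.** Let $h_u=(E/4)\operatorname{sech}^2u$, so that $\log\rho_x=2\int_0^\infty I\{b(x)<h_u\}\,du$.

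For $0<h\le b^*$, the equation $b=h$ has two roots $x_\pm(h)$ in $(k,M+1)$ and a third root $-\tilde t(h)$, where $\tilde t(\tilde t+k)(\tilde t+M+1)=h$. The three roots sum to $M+1+k$. Therefore

$$
\{x_-(h)-k\}-\{M+1-x_+(h)\}=\tilde t(h).
$$

By Fubini's theorem, the difference of integrals in (12) equals $2\int_0^\infty\tilde t\{\min(h_u,b^*)\}\,du$.

Removing the minimum costs $O(1)$. Indeed $h_u\le b^*+M/4$, so the integrand changes by at most $1$, and only where $\cosh^2u\le5/4$. Finally $\tilde t\le t\le(1+1/n)\tilde t$, and $\Phi(E/4)=O(n)$ because $t(h)\le h^{1/3}$. Replacing $\tilde t$ by $t$ thus also costs $O(1)$. Hence $-\log|\lambda|=\Phi(E/4)/2+O(\log n)$. $\square$

### A.3. A Lower Bound for Every Experiment

Let $w^{\rm NT}(x)=(1-x/n)I(x\ge k_1)$ and $w^{\rm CO}(x)=(x/n)I(x>k_1)$.

**Lemma 1.** *Take $M=n$. Let $c\in\mathbb R^{\mathcal I}$, extended by zero, and let $q$ be a probability vector on $\{0,\dots,n\}$ with $q\ge\max(|c|,n^{-2})$. If $Jn^4\|Hc\|_\infty^2\to0$, then*

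$$
R^G\ge\{\tfrac12-o(1)\}\Big|\sum_xc(x)w^G(x)\Big|-J^{-1/2}.
$$

*If also $q\le\Gamma''/n$ for a fixed $\Gamma''<\Gamma$, the same bound holds for $R^G_\Gamma$ up to a term $O(n^2/J)$.*

*Proof.* Define two priors $P_\pm$ under which clusters are independent. In each cluster, draw the number of compliers $x$ from $q$ and place them uniformly at random. Then draw a bit $\xi$ with mean $\{1\pm c(x)/q(x)\}/2$.

Treated members have outcome $1$. Untreated members have outcome $0$, $\xi$ or $1$ according as the number of treated peers is below, equal to or above $k_0$. Then $\theta^G$ is the average of $J$ independent copies of $w^G(x)(1-\xi)$. Its two prior means $\bar\theta_\pm$ differ by $|\sum cw^G|$, and $\mathbb E_\pm|\theta^G-\bar\theta_\pm|\le J^{-1/2}$.

Fix an experiment. Its decisions depend only on observed data and independent randomness, so the posterior law of a cluster depends only on that cluster's history. The response to the next offer has the same conditional law under both priors.

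Closing a cluster reveals $\xi$ if exactly $k_0$ members have accepted, and reveals nothing new otherwise. Given $x$, a particular response sequence with $k_0$ acceptances among $s$ offers has probability $H(s,x)/\binom s{k_0}$. So the revealed bit has conditional mean $(1\pm\delta_s)/2$, where $\delta_s=(Hc)(s)/(Hq)(s)$.

Vandermonde's identity gives $\sum_xH(s,x)=(n+1)/(s+1)\ge1$. Hence $|\delta_s|\le n^2\|Hc\|_\infty$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most $3J\max_s\delta_s^2\to0$. Their total variation distance tends to zero, and so

$$
\mathbb E_+|\hat\theta-\bar\theta_+|+\mathbb E_-|\hat\theta-\bar\theta_-|\ge\{1-o(1)\}|\bar\theta_+-\bar\theta_-|.
$$

This proves the first claim. For the second, we may assume $|\hat\theta|\le1$. By Chebyshev's inequality, the drawn population violates the constraint defining $R_\Gamma^G$ with probability $O(n^2/J)$. $\square$

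### A.4. Localization near $k_1$

Assume the first three conditions of (4), and let $M\in\{n-1,n\}$. Let $\nu\le3$ be any positive sequence such that

$$
\Lambda=\Phi(y\nu^2/4)\quad\text{satisfies}\quad\Lambda/\log n\to\infty.
$$

By (8), $m\nu/\log n\to\infty$. Choose integers $p$ with $p/\log n\to\infty$ and $p=o(m\nu)$. The $p$th power of any fixed number in $(0,1)$ is then negligible. We will use

$$
y\nu^2\ge\eta n(m\nu)^2\gg np^2.\tag{13}
$$

Write $z=x-k_1$, $e_\alpha(x)=e^{i\alpha z}$ and $\nu_\alpha=2|\sin(\alpha/2)|$. Let $\Delta$ and $\nabla$ be the forward and backward differences. Formula (6) reads $Tf=-\Delta(b\nabla f)+xf$. It defines an operator on all functions on $\mathbb Z$ whose restriction to $\mathcal I$ is the matrix $T$.

Call $f$ *$\mu$-smooth* if $\sup|\Delta^jf|\le C\mu^j$ for $0\le j\le2p$, with $C$ independent of $j$ and $n$. By the Leibniz rule, the product of a $\mu$-smooth and a $\mu'$-smooth function is $(\mu+\mu')$-smooth.

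**Lemma 2.** *Let $\mu$ be a fixed positive multiple of $\nu$, let $f$ be $\mu$-smooth, and let $W'=O(p/\nu)$. Uniformly in $\alpha$ and in $|z|\le W'$,*

$$
\big|(T-y\nu_\alpha^2)^p(fe_\alpha)\big|\le C\big[y\{\mu^2+2\mu\nu_\alpha+o(1)(\mu+\nu_\alpha)^2\}\big]^p.
$$

*Proof.* For $0\le d\le2p$, put

$$
\|f\|_{(d)}=\max\{\mu^{-j}|\Delta^jf(x)|:\ j\le d,\ |z|\le W'+d\}.
$$

Let $\Delta_\alpha=e^{i\alpha}-1+e^{i\alpha}\Delta$ and $\nabla_\alpha=1-e^{-i\alpha}+e^{-i\alpha}\nabla$. From $\|\cdot\|_{(d)}$ to $\|\cdot\|_{(d-1)}$, the operators $\Delta,\nabla$ have norm at most $\mu$, and $\Delta_\alpha,\nabla_\alpha$ have norm at most $\mu+\nu_\alpha$. Direct calculation gives

$$
e_{-\alpha}(T-y\nu_\alpha^2)(fe_\alpha)=-y(\Delta_\alpha\nabla_\alpha+\nu_\alpha^2)f-\Delta_\alpha\{(b-y)\nabla_\alpha f\}+xf.
$$

In the norm $\|\cdot\|_{(d-2)}$, the first term is at most $y(\mu^2+2\mu\nu_\alpha)\|f\|_{(d)}$.

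For $|z|\le W'+4p=o(m)$, we have $b=y\{1+o(1)\}$ and $|\Delta^jb|\le Cy/m^j$ for $j=1,2,3$. Higher differences vanish. Since $p=o(m\mu)$, the Leibniz rule shows that multiplication by $b-y$ has norm $o(y)$. Likewise, multiplication by $x$ has norm at most $3n$, which is $o(y\mu^2)$ by (13). These bounds are uniform in $d$, and applying them $p$ times proves the lemma. $\square$

We need two cutoffs. Fix $\epsilon\in(0,1/4)$ and let $\ell=\lceil2/(\epsilon\nu)\rceil$. The uniform distribution on $\{0,\dots,\ell-1\}$ has a first difference of $\ell^1$ norm $2/\ell\le\epsilon\nu$. Convolve $w$ and $I(|z|\le5p\ell)$ with it $2p$ times, and call the results $\psi$ and $\chi$. Then:

- both functions are $\epsilon\nu$-smooth and take values in $[0,1]$;
- $\chi=1$ for $|z|\le3p\ell$, and in particular wherever $\psi\ne w$;
- $\chi=0$ for $|z|>W$, where $W=7p\ell=o(m)$.

**Lemma 3.** *If $g$ is real and $(1-3\epsilon)\nu$-smooth, there is $a\in\mathbb R^{\mathcal I}$ such that $e^{-\Lambda}\|a\|_2^2$ and $\|Ha-w-\chi(g-w)\|_\infty$ are negligible.*

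*Proof.* The function $f=w+\chi(g-w)=\psi+\chi(g-\psi)$ is $\mu$-smooth with $\mu=(1-2\epsilon)\nu$. Lemma 2 with $\alpha=0$ gives

$$
|T^pf|\le C[y\mu^2\{1+o(1)\}]^p\tag{14}
$$

for $|z|\le W+p$. Elsewhere $T^pf$ equals $0$ or $T^p1$.

To bound $T^p1$, give the polynomial $\sum c_ix^i$ the norm $\sum|c_i|n^i$. On polynomials of degree $d\le n$, both $\Delta$ and $\nabla$ have norm at most $2d/n$. Also, $b$ has norm at most $6n^3$. So $T$ raises the degree by at most one and the norm by a factor of at most $24n(d+1)^2$. Thus $|T^p1|\le(24np^2)^p$ on $\mathcal I$, and by (13) the bound (14) holds on all of $\mathcal I$.

Let $\Pi$ project onto the eigenvectors of $T$ with $E\le E_0=y(1-\epsilon)^2\nu^2$. Then $\|f-\Pi f\|_2\le E_0^{-p}\|T^pf\|_2$ is negligible. Take $a=H^{-1}\Pi f$. Theorem 4 and (7) give $\|a\|_2^2\le n^C\exp\{(1-\epsilon)^{2/3}\Lambda\}$. $\square$

**Lemma 4.** *Fix $\delta>0$, and take $\epsilon$ small enough in terms of $\delta$. Let $\gamma=\int e_\alpha\,d\varsigma(\alpha)$ be real, where $\varsigma$ is a complex measure of total variation $O(1)$ supported on $\{\nu_\alpha\ge(1+2\delta)\nu\}$. Then there is $c\in\mathbb R^{\mathcal I}$ such that $\|c-\chi\gamma\|_1$ and $e^\Lambda\|Hc\|_2^2$ are negligible.*

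*Proof.* Now let $\Pi$ project onto the eigenvectors with $E\le y(1+\delta)^2\nu^2$. For such $E$ and for $\alpha$ in the support of $\varsigma$,

$$
y\nu_\alpha^2-E\ge\delta'y\nu_\alpha^2,\qquad\delta'=1-\frac{(1+\delta)^2}{(1+2\delta)^2}.
$$

The function $(T-y\nu_\alpha^2)^p(\chi e_\alpha)$ vanishes for $|z|>W+p$. So Lemma 2 gives

$$
\|\Pi(\chi e_\alpha)\|_2\le C\sqrt n\,[\{3\epsilon+o(1)\}/\delta']^p.
$$

This is negligible, uniformly in $\alpha$, if $\epsilon<\delta'/3$. Take $c=\chi\gamma-\Pi(\chi\gamma)$. Integrating over $\alpha$ proves the first claim. Theorem 4 and (7) give $\|Hc\|_2^2\le n^C\exp\{-(1+\delta)^{2/3}\Lambda\}$, which proves the second. $\square$

### A.5. The Limiting Risk Function

Let $w_0(z)=I(z\ge0)$.

**Lemma 5.** *The function $\mathcal E$ is continuous on $(0,\pi]$, with $\mathcal E(\pi)=0$ and $\mathcal E(\omega)\ge(\pi-\omega)/(4\pi)$. For $\omega<\pi$ and $\mu>2\sin(\omega/2)$, there is a real sequence $g$ with $\|g-w_0\|_\infty\le\mathcal E(\omega)$ and $\sup|\Delta^jg|\le C\mu^j$ for all $j\ge0$.*

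*Proof.* Clearly $\mathcal E$ is nonincreasing and $\mathcal E(\pi)=0$. For $\delta=\pi-\omega>0$, the modulated Fejér kernel $\gamma(z)=(-1)^z(1-\cos\delta z)/(\pi\delta z^2)$ is feasible in (3). It is even and sums to zero, so its value is $\gamma(0)/2=\delta/(4\pi)$.

For continuity, fix a real even Schwartz function $\phi$ whose Fourier transform has compact support and equals $1$ near $0$. Put $\phi_\varepsilon(z)=\varepsilon\phi(\varepsilon z)$.

*Right continuity.* Let $\gamma$ be feasible at $\omega<\pi$. Since $\hat\gamma(\pm\omega)=0$, dominated convergence gives

$$
\|\gamma*(\phi_\varepsilon e^{\pm i\omega\cdot})\|_1\le\sum_z|\gamma(z)|\,\|\phi_\varepsilon(\cdot-z)-\phi_\varepsilon\|_1\to0\qquad(\varepsilon\to0).
$$

Subtracting these two convolutions from $\gamma$ gives a real sequence, arbitrarily close to $\gamma$ in $\ell^1$, whose transform vanishes on a neighborhood of $[-\omega,\omega]$.

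*Left continuity.* Let $\omega_i\uparrow\omega$, and take nearly optimal $\gamma_i$. A subsequence converges pointwise to some $\gamma$ with $\|\gamma\|_1\le1$. The transforms converge as distributions, so $\gamma$ is feasible at $\omega$. For a small fixed $\varepsilon$, both $\gamma_i$ and $\gamma$ annihilate $w_0*\phi_\varepsilon$. Since $w_0-w_0*\phi_\varepsilon$ vanishes at infinity, $\langle\gamma_i,w_0\rangle\to\langle\gamma,w_0\rangle$.

*The approximant.* On the subspace of $\ell^1$ where $\hat\gamma=0$ on $[-\omega,\omega]$, the functional $\langle\cdot,w_0\rangle$ has norm $\mathcal E(\omega)$. By the Hahn–Banach theorem, some $g$ annihilates this subspace and satisfies $\|g-w_0\|_\infty\le\mathcal E(\omega)$.

Choose $\omega'\in(\omega,\pi)$ with $2\sin(\omega'/2)<\mu$. Choose a real even sequence $\varphi$ whose transform is smooth, equals $1$ on $[-\omega,\omega]$ and vanishes outside $[-\omega',\omega']$. All translates of $I(\cdot=0)-\varphi$ lie in the subspace, so $g=g*\varphi$. The $\ell^1$ norm of a sequence is at most a constant times the $C^1$ norm of its transform. Hence $\|\Delta^j\varphi\|_1\le C(j+1)\{2\sin(\omega'/2)\}^j$, which gives the bound on $\Delta^jg$. $\square$

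### A.6. Proofs of Theorems 1–3

Sequences indexed by $z$ are viewed as functions of $x=k_1+z$. In a cluster whose complier count is within $W+1$ of $k_1$, stratum $G$ has share $\kappa^G\{1+o(1)\}$.

*Proof of Theorem 1.* (a) By (7), there is a constant $\nu\in(2,3]$ with $\Phi^*\le\Lambda\le\log J$ for large $n$. The step $w$ is $2$-smooth. Apply Lemma 3 with $g=w$ and a small $\epsilon$. Both terms in (5) are then negligible.

(c) Take $\nu=\nu_J$, so that $e^\Lambda=J$. For the upper bound, fix $\omega'<\omega$. Lemma 5 supplies $g$ with $\|g-w\|_\infty\le\mathcal E(\omega')$ that is $(1-3\epsilon)\nu$-smooth for small $\epsilon$. Lemma 3 and (5) give $\limsup R^G/\kappa^G\le\mathcal E(\omega')/2$. Now let $\omega'\uparrow\omega$.

For the lower bound we may assume $\omega<\pi$. Fix $\omega'\in(\omega,\pi)$ and a sequence $\gamma$ that is feasible at $\omega'$ with $\|\gamma\|_1<1$. If $G=\mathrm{CO}$, use its translate by one step to the right.

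By Fourier inversion, Lemma 4 applies with $M=n$ and gives a vector $c$. Let $q$ be $|c|$ plus the constant that makes it a probability vector. This constant exceeds $n^{-2}$ for large $n$. Since $\chi\to1$ at each fixed $z$, dominated convergence gives

$$
\frac1{\kappa^G}\sum_xc(x)w^G(x)\to\sum_{z\ge0}\gamma(z),
$$

with the original $\gamma$ on the right. Lemma 1 now gives $\liminf R^G/\kappa^G\ge\mathcal E(\omega')/2$. Let $\omega'\downarrow\omega$.

(b) By (7), there is a fixed $\omega<\pi$ such that $\nu=2\sin(\omega/2)$ satisfies $\Lambda\ge\log J$ for large $n$. Also $\Lambda/\log n\to\infty$ by (7) and Proposition 1. The lower bound just proved used $J$ only through $J\le e^\Lambda$ and $\kappa^G\sqrt J\to\infty$. Hence $\liminf R^G/\kappa^G\ge\mathcal E(\omega)/2>0$. $\square$

*Proof of Theorem 2.* Take $\nu=\nu_J$. By (7) and Proposition 1, $\nu\to0$.

*Upper bound.* We use the classical best $L^1$ approximation to a step (Vaaler, 1985, Section 2). After rescaling, it is a real entire function $B$ of exponential type $1$, of bounded variation on $\mathbb R$, such that

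$$
\int|B(t)-I(t\ge0)|\,dt=\pi/2.
$$

Bernstein's inequality gives $\sup|B^{(j)}|\le\sup|B|$. So $g=B(\mu z)$ is $\mu$-smooth for $\mu=(1-3\epsilon)\nu$, and Riemann summation gives $\sum_z|g-w|\sim\pi/(2\mu)$. Each complier count occurs in at most a fraction $\Gamma/n$ of the clusters. Lemma 3 and (5) therefore yield

$$
R^G_\Gamma\le\{1+o(1)\}\,\frac{\Gamma\kappa^G}{2n}\cdot\frac{\pi}{2(1-3\epsilon)\nu}.
$$

Let $\epsilon\to0$.

*Lower bound.* Fix $1<\Gamma'<\Gamma''<\Gamma$, $\delta>0$ and an integer $L$. The Fejér mean of the square wave,

$$
\mathcal S_L(t)=\frac4\pi\sum_{j\le L,\ j\text{ odd}}\Big(1-\frac jL\Big)\frac{\sin jt}j,
$$

satisfies $|\mathcal S_L|\le1$. Apply Lemma 4 with $M=n$ to $\gamma=(\Gamma'/n)\,\mathcal S_L(\alpha_1z)$, where $\alpha_1=(1+3\delta)\nu$. Let $q$ equal $\Gamma''/n$ for $|z|\le W$ and a constant elsewhere. Since $W=o(n)$, that constant is $\{1+o(1)\}/n$. All conditions of Lemma 1 hold.

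As $\mathcal S_L(0)=0$, up to a negligible error we have

$$
\sum_xc(x)w^G(x)=\frac{\Gamma'\kappa^G}n\sum_{z\ge0}f(z)\,\mathcal S_L(\alpha_1z).
$$

Here $f$ is $\chi$ times a linear function that equals $1$ at $z=0$ and has slope $O(1/m)$. It is $\epsilon\nu$-smooth, and it is linear for $0\le z\le2p$. For $\zeta=e^{ij\alpha_1}$ with $1\le j\le L$, summing by parts $2p$ times gives

$$
\sum_{z\ge0}f(z)\zeta^z=\frac1{1-\zeta}+\frac{\zeta\,\Delta f(0)}{(1-\zeta)^2}+O(n\epsilon^{2p})=\frac1{1-\zeta}+o(1/\nu).
$$

The imaginary part is asymptotic to $1/(j\alpha_1)$. Lemma 1 therefore gives

$$
R^G_\Gamma\ge\{1-o(1)\}\,\frac{\Gamma'\kappa^G}{2n\alpha_1}\cdot\frac4\pi\sum_{j\le L,\ j\text{ odd}}\frac{1-j/L}{j^2}.
$$

The sum tends to $\pi^2/8$ as $L\to\infty$. Letting also $\delta\to0$ and $\Gamma'\to\Gamma$ matches the upper bound.

*The two special cases.* If $k_0=0$, then (8) gives $t(h)\sim\sqrt{h/n}$ uniformly for $h\le y\nu^2/4$. So $\log J\sim\pi\nu\sqrt{y/n}$. If $\log J=o(k_0)$, then (7) gives $t(h)\sim h/(k_0n)$ on the same range. So $\log J\sim y\nu^2/(k_0n)$. Solving for $\nu$ gives the stated formulas. $\square$

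*Proof of Theorem 3.* For $0\le A\le k_0$, the reduced triple $(n-A,k_0-A,k_1-A)$ satisfies (4). With $k'=k_0-A$, its integrand in (1) solves

$$
t\cdot\frac{t+k'}{m+k'}\cdot(t+k'+n-k_0)=m(n-k_1)\operatorname{sech}^2u.
$$

By (8) the root lies in $[0,m]$, where the left side is nondecreasing in $k'$. So the exponent is largest at $A=k_0$, where it equals $\Phi^*(n-k_0,0,m)$.

(a) For NT and CO, only clusters with $A\le k_0$ always-takers contribute. In such a cluster, apply Section 4.1 to the other $n-A$ members with the reduced triple, and multiply the cluster's term by $(n-A)/n$.

For AT, only clusters with $1\le A\le k_0+1$ contribute. Take a random always-taker as the focal member, set both weights $U$ to $1$, and make offers among the other $n-A$ members who are not always-takers. Use the reduced triple for $A-1$, and multiply the term by $A/n$.

In each case, the proof of Theorem 1(a) gives negligible bounds along every sequence of values of $A$, and hence uniformly in $A$.

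(b) For NT and CO, give every cluster $k_0$ always-takers with constant outcomes. The estimand is then $(n-k_0)/n$ times that of the problem $(n-k_0,0,m)$, and Theorem 1(b) applies.

For AT, give every cluster $k_0+1$ always-takers. Draw the bit $\xi$ and the types of the remaining $M=n-k_0-1$ members as in Lemma 1, and give those members constant outcomes. Always-takers have outcome $\xi$ if no complier is treated and $1$ otherwise. The proof of Lemma 1 applies with weight $\kappa^{\rm AT}I(x\ge m)$. Lemma 4 covers this value of $M$ for the triple $(n-k_0,0,m)$, so the argument for Theorem 1(b) completes the proof. $\square$
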